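Claude

*Autonomous unpublished manuscript*

ON Γ-COMPLETENESS OF PARTIALLY SYMMETRIC RESTRICTIONS FOR CLASSIFICATION ALGORITHMS

UDC 519.95

This note concerns the algebraic approach to classification, in which the universal restrictions on an algorithm are expressed by a category of mappings between spaces of $q\times l$ matrices. A subcategory is Γ-complete if no base is lost in passing to it. Rudakov ([1], Theorem 4) found a criterion for Γ-completeness for one kind of pair: a functional category $\Phi$ inside the symmetric category of its own group $\sigma_\varphi$.

We replace $\Phi$ by any *partially symmetric* category, that is, one defined by commutation with partial bijections of the set of matrix positions. All symmetric and all functional categories are of this kind. Our main result, Theorem 2, is a criterion for such a category to be Γ-complete in any admissible category containing it. When both categories are partially symmetric, the criterion is the equality of two explicitly defined permutation groups.

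Rudakov's theorem is a special case. Another is that the symmetric category of a group is Γ-complete in that of a subgroup exactly when the subgroup contains all the elements of prime order. This condition is coNP-complete for groups given by generators. We also find all transitive groups whose symmetric category has a Γ-complete subcategory, of whatever kind, in which a nonempty proper part of the matrix is processed independently of the rest.

The closest later work known to us is that of Zorin [2], who describes the functional restrictions corresponding to given symmetric ones. Having seen only the opening of [2], we claim no priority for statements that concern only a functional category inside a symmetric one. Several of our tools are adapted from the theory of coupled cell networks. The groupoids and invariant equivalences below correspond to the symmetry groupoids and balanced relations of [3], and the elementary permutations are modelled on the interior symmetries of [4]. Bases of symmetric categories correspond to distinguishing partitions of permutation groups [5]. For related hardness results on cycle types see [6].

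Let $S$ be the set of the $ql$ positions, and let $\mathfrak C(A)=A^S$ be the space of matrices over a nonempty set $A$. We identify $\mathfrak C^p(A)$ with $\mathfrak C(A^p)$. A *category* will mean a subcategory of the category of all mappings between these spaces. As in [1], it is *admissible* if it is closed under products and diagonalization of morphisms. For $|A|>1$, a set $X\subseteq\mathfrak C(A)$ is a *base* if every matrix in $\mathfrak C(A)$ equals $u(a_1,\dots,a_p)$ for some morphism $u$ and some $a_i\in X$.

A subcategory $\Psi_1\subseteq\Psi_2$ is *Γ-complete* if every base for $\Psi_2$ is a base for $\Psi_1$; the opposite implication always holds. Thus, for $\Psi_1\subseteq\Psi_2\subseteq\Psi_3$, the category $\Psi_1$ is Γ-complete in $\Psi_3$ if and only if both inclusions are Γ-complete.

Put $\ker a=\{(x,y)\in S^2\mid a_x=a_y\}$ and $\ker X=\bigcap_{a\in X}\ker a$. An equivalence on $S$ is *nontrivial* if it differs from equality. For a permutation $s$, let $\pi(s)$ be the equivalence whose classes are the cycles of $s$. Then $s$ fixes a matrix $a$ exactly when $\pi(s)\subseteq\ker a$.

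DEFINITION 1. A category is *recodable* if it contains all entrywise mappings $a\mapsto f\circ a$ and, along with any two morphisms $u,v$ having the same domain, the mapping $a\mapsto(u(a),v(a))$. An equivalence $\varepsilon$ on $S$ is *invariant* for a category if $\varepsilon\subseteq\ker a$ implies $\varepsilon\subseteq\ker u(a)$ for all morphisms $u$. The minimal nontrivial invariant equivalences are called *atoms*.

An admissible category containing the entrywise mappings is recodable: embed the two target alphabets in one set and diagonalize the product.

LEMMA 1. *A set $X$ is a base for a recodable category if and only if $\ker X$ contains no atom. For recodable categories $\Psi_1\subseteq\Psi_2$ the following are equivalent: $\Psi_1$ is Γ-complete in $\Psi_2$; the two categories have the same atoms; every atom of $\Psi_1$ is invariant for $\Psi_2$.*

PROOF. An atom contained in $\ker X$ lies in the kernel of every matrix obtained from $X$, so that $X$ is not a base.

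Suppose that $\ker X$ contains no atom. Choose a tuple $a=(a_1,\dots,a_p)$ from $X$ with $\ker a=\ker X$, and a morphism $u$ for which $\varepsilon=\ker u(a)$ is minimal. Since morphisms can be paired, $\varepsilon\subseteq\ker v(a)$ for every morphism $v$, including the identity. Any matrix $c$ with $\varepsilon\subseteq\ker c$ is an entrywise image of $u(a)$. The images of $c$ under morphisms are therefore images of $a$, and their kernels contain $\varepsilon$. Thus $\varepsilon$ is invariant, and hence trivial. The entries of $u(a)$ are distinct, so every matrix is an entrywise image of $u(a)$.

Over any alphabet with at least two letters, every equivalence has the form $\ker X$. The atoms are therefore the minimal kernels of sets that are not bases, and the first of the three conditions implies the second. The second clearly implies the third. The third implies the first by the criterion just proved. ∎

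DEFINITION 2. A bijection $g\colon D\to D'$ between subsets of $S$ is a *partial symmetry* of a mapping $u$ if, for all matrices $a,b$ in its domain,
$$b\circ g=a|_D\quad\Longrightarrow\quad u(b)\circ g=u(a)|_D .$$
A partial symmetry of a category is one shared by all its morphisms. A category is *partially symmetric* if it consists of all mappings that have a prescribed set of bijections among their partial symmetries.

Partially symmetric categories are recodable. Every category $\Psi$ lies in a least partially symmetric category $\overline\Psi$, which has the same partial symmetries as $\Psi$.

The partial symmetries of a category are closed under inversion and under those unions that are bijections. They are also closed under composition of partial mappings. Indeed, suppose that $c_{hg(x)}=a_x$ wherever $hg$ is defined. Then there is a matrix $b$ with $b\circ g=a$ on the domain of $g$ and $b=c\circ h$ on the domain of $h$, and we can apply the two symmetries in turn.

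Call $D\subseteq S$ *autonomous* if $\mathrm{id}_D$ is a partial symmetry. This means that the output of every morphism on $D$ depends only on the input on $D$. Intersections of autonomous sets are autonomous, as are the domains and ranges of partial symmetries. The *window* $W_x$ is the least autonomous set containing $x$. Put
$$B_x=\{y\mid W_y=W_x\},\qquad L_x=W_x\setminus B_x .$$
The sets $B_x$, called *cells*, partition $S$. The points of $L_x$ have windows strictly contained in $W_x$.

If a partial symmetry $g$ is defined at $x$, then it is defined on $W_x$, and $g|_{W_x}$ is a partial symmetry. Minimality of windows, applied to $g$ and $g^{-1}$, gives $g(W_x)=W_{g(x)}$. Consequently $g(B_x)=B_{g(x)}$ and $g(L_x)=L_{g(x)}$.

LEMMA 2. *Let sets $U_x\subseteq S$ with $x\in U_x$ be given, together with sets $\mathcal G(x,y)$ of bijections $U_x\to U_y$ taking $x$ to $y$. Suppose that these form a groupoid with object set $S$, and that*
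$$U_z\subseteq U_x,\qquad g|_{U_z}\in\mathcal G(z,g(z))\qquad\text{for all } g\in\mathcal G(x,y),\ z\in U_x. \tag{1}$$
*Let $\Psi$ be the partially symmetric category defined by all these bijections. Then:*

(a) *$W_x=U_x$, and $\mathcal G(x,y)$ consists of all partial symmetries of $\Psi$ with domain $W_x$ that take $x$ to $y$;*

(b) *if $\varepsilon$ is invariant and $(x,y)\in\varepsilon$, then the graph of some $g\in\mathcal G(x,y)$ lies in $\varepsilon$.*

*Every partially symmetric category arises in this way.*

PROOF. On $S\times\mathfrak C(A)$ put $(x,a)\sim(y,b)$ if $b\circ g=a|_{U_x}$ for some $g\in\mathcal G(x,y)$. This is an equivalence. Let $w(a)_x$ be the class of $(x,a)$. By (1), $w$ is a morphism of $\Psi$.

Let $h$ be a partial symmetry defined at $x$. Over a large enough alphabet choose $a,b$ such that $a_z=b_{z'}$ holds exactly when $h$ is defined at $z$ and $z'=h(z)$. Then $w(a)_x=w(b)_{h(x)}$. This forces $h$ to be defined on $U_x$, with $h|_{U_x}\in\mathcal G(x,h(x))$, and (a) follows. For (b), take $a$ with $\ker a=\varepsilon$ and use $w(a)_x=w(a)_y$.

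For the last assertion, take the windows of the given category and its partial symmetries between windows. They define the same category, because every partial symmetry is the union of its restrictions to windows. ∎

The symmetric category $\Sigma(\sigma)$ of a group $\sigma\le\mathrm{Sym}(S)$ consists of all mappings commuting with $\sigma$. It corresponds to $U_x=S$ and $\mathcal G(x,y)=\{s\in\sigma\mid s(x)=y\}$.

A functional signature $\varphi$ consists of ordered sets $S_x\subseteq S$ and a labelling $\lambda$ of $S$, where $|S_x|$ depends only on $\lambda(x)$. Its mappings are those of the form $u(a)_x=f_{\lambda(x)}(a|_{S_x})$. For $\lambda(x)=\lambda(y)$ let $g_{xy}\colon S_x\to S_y$ be the order-preserving bijection and put $\mathcal G(x,y)=\{g_{xy}\}$; otherwise put $\mathcal G(x,y)=\varnothing$. The conditions for admissibility of $\varphi$ ([1], Definition 5) say exactly that these data, with $U_x=S_x$, satisfy the hypotheses of Lemma 2. The resulting category is the functional category $\Phi$.

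Conversely, data as in Lemma 2 with all $|\mathcal G(x,y)|\le1$ come from an admissible signature. One labels the components of the groupoid, orders one set $U_x$ in each component, and transports that order to the others.

We next need two facts about permutation groups. For $G\le\mathrm{Sym}(S)$, let $\Omega(G)$ be the subgroup generated by all elements of prime order. For an equivalence $\varepsilon$, let $G_\varepsilon$ be the subgroup $\{s\in G\mid\pi(s)\subseteq\varepsilon\}$. Call $t\in G\setminus\{1\}$ *minimal* if no $s\in G\setminus\{1\}$ has $\pi(s)\subsetneq\pi(t)$.

LEMMA 3. *A minimal element $t$ has prime order, and $G_{\pi(t)}=\langle t\rangle$. Every $g\in G$ of prime order is a product of minimal elements lying in $G_{\pi(g)}$. In particular, the minimal elements generate $\Omega(G)$.*

PROOF. Every nonidentity element $s$ of $G_{\pi(t)}$ has $\pi(s)=\pi(t)$. Taking for $s$ a power of $t$ of prime order shows that $t$ itself has prime order. If $h\in G_{\pi(t)}$ and $t(x)\ne x$, then some $t^{-k}h$ fixes $x$, and so is the identity.

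Let $g$ have prime order $p$. We use induction on the size of its support. Put $M=G_{\pi(g)}$, and let $N$ be generated by the minimal elements lying in $M$. Then $N$ is a nontrivial normal subgroup of $M$. Choose a cycle $C$ of $g$ on which $N$ acts nontrivially. The $N$-orbits on $C$ are permuted transitively by $\langle g\rangle$, and $|C|=p$. Hence $N$ is transitive on $C$.

Let $P$ be a Sylow $p$-subgroup of $M$ containing $g$. On each nontrivial cycle of $g$, the group $P$ induces a $p$-subgroup of $\mathrm{Sym}(p)$, which must be generated by the restriction of $g$. Thus $P$ has exponent $p$. Further, $P\cap N$ is a Sylow $p$-subgroup of $N$, and so acts nontrivially on $C$. There is therefore an $h\in P\cap N$ with $h|_C=g|_C$. The element $gh^{-1}\in M$ has order $1$ or $p$ and smaller support than $g$. By induction it belongs to $N$, and hence so does $g$. ∎

Suppose that $S$ is partitioned into blocks and that a groupoid of bijections between the blocks is given. The permutations whose restriction to every block belongs to the groupoid form a group
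$$G=\prod_i H_i\wr\mathrm{Sym}(m_i). \tag{2}$$
Here the $i$th component of the groupoid has $m_i$ blocks, and $H_i$ is the group attached to one of them. We call $G$, with its partition, a *wreath group*. Its *elementary* elements are of two kinds: the elements of prime order with support in one block, and the *swaps*, which are the involutions interchanging two blocks and fixing all other points.

LEMMA 4. *Let $G$ be a wreath group. For every $s\in G\setminus\{1\}$ there is an elementary $t$ with $\pi(t)\subseteq\pi(s)$. All minimal elements are elementary, and the elementary elements generate $\Omega(G)$. Moreover, $\Omega(G)=\prod_i\Omega(H_i\wr\mathrm{Sym}(m_i))$, and for $m\ge2$*
$$\Omega(H\wr\mathrm{Sym}(m))=\{(h_1,\dots,h_m;\rho)\mid h_1\cdots h_m\in[H,H]\,\Omega(H)\}. \tag{3}$$

PROOF. Let $s$ move a point of a block $B$. If $s(B)\ne B$, take the swap agreeing with $s$ on $B$. Otherwise take a power of $s|_B$ of prime order, extended by the identity. The second assertion now follows from Lemma 3. The product formula follows because each elementary element lies in one factor of (2).

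The right side of (3) is the kernel of a homomorphism to an abelian group, and it contains the elementary elements. Conversely, the swaps generate a group containing $\mathrm{Sym}(m)$ and all $d(h)=(h,h^{-1},1,\dots,1)$. That group also contains
$$d(h)\,d(k)\,d((kh)^{-1})=(hkh^{-1}k^{-1},1,\dots,1).$$
So the left side of (3) contains $[H,H]\Omega(H)$ in the first coordinate. Any element of the right side can be reduced to such an element by multiplying by elements of $\mathrm{Sym}(m)$ and by their conjugates of the $d(h)$. ∎

DEFINITION 3. For a category $\Psi$, consider the groupoid of those bijections $h\colon B_x\to B_y$ between cells for which $L_x=L_y$ and $h\cup\mathrm{id}_{L_x}$ is a partial symmetry. The corresponding wreath group is the *cell group* $G(\Psi)$. Put $E(\Psi)=\Omega(G(\Psi))$.

By Lemma 2, $G(\Sigma(\sigma))=\sigma$. For a functional category the groups $H_i$ in (2) are semiregular, since $g_{xx}$ is the identity.

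In general the elements of $G(\Psi)$ need not commute with the morphisms of $\Psi$. However, $\pi(t)$ is invariant for every elementary $t\in G(\Psi)$. Indeed, if $t(x)\ne x$, then $t|_{W_x}$ is a partial symmetry whose graph generates $\pi(t)$, and we may take $b=a$ in Definition 2.

LEMMA 5. *Let $g$ be a partial symmetry of $\Psi$ that moves some point. Then there are a cell $B$ in its domain and an elementary $t\in G(\Psi)$ such that either $g(B)=B$ and $t$ is a power of $g|_B$ extended by the identity, or $g(B)\ne B$ and $t$ is the swap agreeing with $g$ on $B$. In both cases $\pi(t)$ lies in the equivalence generated by the graph of $g$.*

PROOF. Among the points moved by $g$, choose $x$ with $|W_x|$ least. Then $g$ fixes $L_x$ pointwise, and $L_{g(x)}=g(L_x)=L_x$. So $g|_{B_x}$ belongs to the groupoid in Definition 3. Take $B=B_x$ and, in the first case, a power of prime order. ∎

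THEOREM 1. *Let $\Psi$ be partially symmetric. Its atoms are the equivalences $\pi(t)$ with $t$ minimal in $G(\Psi)$. A set $X$ is a base for $\Psi$ if and only if no nonidentity element of $E(\Psi)$ fixes all the matrices in $X$.*

PROOF. By Lemmas 2(b) and 5, every nontrivial invariant equivalence contains $\pi(t)$ for some elementary $t$. These equivalences $\pi(t)$ are themselves invariant, so the atoms are the minimal ones among them. By Lemma 4, these are the minimal ones among all $\pi(s)$ with $s\in G(\Psi)\setminus\{1\}$. Since $E(\Psi)$ lies in $G(\Psi)$ and contains its minimal elements, the last assertion follows from Lemma 1. ∎

We can now prove the main result.

THEOREM 2. *Let $\Psi_1$ be a partially symmetric subcategory of an admissible category $\Psi_2$.*

(a) *$\Psi_1$ is Γ-complete in $\Psi_2$ if and only if, for every elementary $t\in G(\Psi_1)$, the morphisms of $\Psi_2$ take matrices fixed by $t$ to matrices fixed by $t$.*

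(b) *If $\Psi_2$ is also partially symmetric, then $\Psi_1$ is Γ-complete in $\Psi_2$ if and only if*
$$E(\Psi_1)=E(\Psi_2).$$

(c) *If $\Psi_2=\Sigma(\sigma)$, then $\Psi_1$ is Γ-complete in $\Psi_2$ if and only if all elementary elements of $G(\Psi_1)$ belong to $\sigma$.*

PROOF. (a) Both categories are recodable. By Lemma 1 and Theorem 1, Γ-completeness is equivalent to the stated condition for the minimal elements of $G(\Psi_1)$. These are elementary, which proves sufficiency. For necessity, let $t$ be elementary. By Lemma 3 it is a product of minimal elements $t_j$ with $\pi(t_j)\subseteq\pi(t)$. A matrix is then fixed by $t$ exactly when it is fixed by all the $t_j$, so the condition passes from the $t_j$ to $t$.

(b) Sufficiency follows from Theorem 1. Suppose that the inclusion is Γ-complete, so that the two categories have the same atoms. For an atom $\varepsilon$ put $C_i(\varepsilon)=G(\Psi_i)_\varepsilon$. By Theorem 1 and Lemma 3, this group has prime order, its generators are minimal elements whose cycles are the classes of $\varepsilon$, and $E(\Psi_i)$ is generated by all the $C_i(\varepsilon)$. It suffices to prove that $C_1(\varepsilon)=C_2(\varepsilon)$.

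Let $t$ generate $C_2(\varepsilon)$, and let $g$ be its restriction to the $\Psi_2$-window of a point that it moves. Since $t$ is elementary, $g$ is a partial symmetry of $\Psi_2$, and hence of $\Psi_1$. Lemma 5, applied to $\Psi_1$ and $g$, gives an elementary $t'\in G(\Psi_1)$ with $\pi(t')\subseteq\varepsilon$. Thus $t'$ generates $C_1(\varepsilon)$, and $\pi(t')=\varepsilon=\pi(t)$.

If $t'$ is a swap, then the classes of $\varepsilon$ have at most two points, and $t'=t$. Otherwise $t'$ agrees with a power $t^k$ on a $\Psi_1$-cell containing the support of $t'$. This support is also that of $t$, so $t'=t^k$. In both cases $C_1(\varepsilon)=C_2(\varepsilon)$.

(c) If the inclusion is Γ-complete, then $E(\Psi_1)=\Omega(\sigma)\le\sigma$ by (b). Conversely, if the elementary elements lie in $\sigma$, then $E(\Psi_1)\le\Omega(\sigma)=E(\Sigma(\sigma))$, and Theorem 1 applies. ∎

REMARK. Theorem 1 does not extend to all recodable categories. For $|S|>1$, the category of all mappings that take constant matrices to constant matrices has the single atom $S\times S$. If $|S|$ is composite, this is not $\pi(t)$ for any $t$ of prime order.

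For a category $\Psi$, let $\sigma_\Psi$ be the group of all permutations commuting with its morphisms. Thus $\Psi\subseteq\Sigma(\sigma)$ exactly when $\sigma\le\sigma_\Psi$.

COROLLARY. *For $\tau\le\sigma$, the category $\Sigma(\sigma)$ is Γ-complete in $\Sigma(\tau)$ if and only if $\Omega(\sigma)\le\tau$. If an arbitrary category $\Psi$ is a Γ-complete subcategory of some symmetric category, then it is a Γ-complete subcategory of $\Sigma(\sigma)$ precisely when $\Omega(\sigma_\Psi)\le\sigma\le\sigma_\Psi$.*

PROOF. The first assertion is Theorem 2(c) with $\Psi_1=\Sigma(\sigma)$. For the second, apply the first to the chain $\Psi\subseteq\Sigma(\sigma_\Psi)\subseteq\Sigma(\sigma)$. ∎

Every wreath group $G$ is a cell group. In Lemma 2 let $U_x$ be the block containing $x$, and let $\mathcal G(x,y)$ consist of the restrictions to it of the elements of $G$ taking $x$ to $y$. The resulting category $\Psi_G$ lies in $\Sigma(G)$, its windows are the blocks, and $G(\Psi_G)=G$. It is functional when all the $H_i$ are semiregular. By Theorem 2(c),
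$$\Psi_G\ \text{ is Γ-complete in }\ \Sigma(\sigma)\quad\text{whenever}\quad\Omega(G)\le\sigma\le G. \tag{4}$$

For a functional category, Lemma 2(a) shows that $\sigma_\Phi$ consists of the label-preserving permutations $s$ with $s|_{S_x}=g_{x,s(x)}$ for all $x$. This is the group $\sigma_\varphi$ of [1]. In particular, $\Phi\subseteq\Sigma(\sigma)$ means that $\sigma\le\sigma_\varphi$ (the translation of Theorem 3 in [1] prints this inclusion the other way round). Rudakov's criterion is the case $\sigma=\sigma_\varphi$ of the next theorem.

THEOREM 3. *Let $\varphi$ be an admissible functional signature and let $\sigma\le\mathrm{Sym}(S)$. Then $\Phi$ is a Γ-complete subcategory of $\Sigma(\sigma)$ if and only if $\Omega(\sigma_\varphi)\le\sigma\le\sigma_\varphi$ and*
$$S_x\subsetneq S_y\quad\Longrightarrow\quad|\lambda^{-1}(\lambda(x))|=1\qquad\text{for all }x,y\in S. \tag{5}$$
*The category $\Sigma(\sigma)$ has a Γ-complete functional subcategory if and only if $\Omega(G)\le\sigma\le G$ for some wreath group $G$ with all $H_i$ semiregular.*

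PROOF. Suppose that (5) holds. The elements of $G(\Phi)$ and of $\sigma_\varphi$ preserve $\lambda$, so they fix every $L_x$ pointwise. Membership of $s$ in either group therefore means that all the restrictions $s|_{S_x}$ are partial symmetries. Thus $G(\Phi)=\sigma_\varphi$, and $\Phi$ is Γ-complete in $\Sigma(\sigma_\varphi)$ by Theorem 2(c).

Suppose instead that $S_x\subsetneq S_y$ and that $\lambda(x')=\lambda(x)$ for some $x'\ne x$. Lemma 5, applied to $g_{xx'}$, gives an elementary $t$ that moves a point of $S_x$. All points moved by $t$ have windows of size at most $|S_x|$, so $t(y)=y$. If $t$ belonged to $\sigma_\varphi$, then $t|_{S_y}=g_{yy}$ would be the identity, which is false. Hence $\Phi$ is not Γ-complete in $\Sigma(\sigma_\varphi)$.

The corollary now gives the first assertion. In the second, necessity follows on taking $G=G(\Phi)=\sigma_\varphi$, and sufficiency follows from (4). ∎

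For example, let $G=C_4\wr\mathrm{Sym}(2)$ act on eight positions. By (3), $\sigma=\Omega(G)$ is transitive of order 16, and $\Sigma(\sigma)$ has a Γ-complete functional subcategory. The transitive wreath groups of degree eight with semiregular $H$ have orders $8$, $32$, $384$ and $8!$. So $\sigma$ is not the group $\sigma_\varphi$ of any signature satisfying (5), and the criterion of [1] does not cover this case.

We now drop all assumptions on the form of the subcategory and ask how small its windows can be.

THEOREM 4. *Let $\sigma\le\mathrm{Sym}(S)$.*

(a) *If $\Sigma(\sigma)$ has a Γ-complete subcategory with all windows of size at most $k$, then $\Omega(\sigma)=\Omega(G)$ for a wreath group $G$ with all blocks of size at most $k$. The converse holds if $\sigma$ is generated by elements of prime order.*

(b) *Let $\sigma$ be transitive. Then $\Sigma(\sigma)$ has a Γ-complete subcategory with some window different from $S$ if and only if*
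$$\Omega(G)\le\sigma\le G\quad\text{for a wreath group}\quad G=H\wr\mathrm{Sym}(m),\ \ m\ge2. \tag{6}$$
*In this case the blocks of $G$ are uniquely determined by $\sigma$, and they are the windows of every such subcategory.*

PROOF. Let $\Psi$ be Γ-complete in $\Sigma(\sigma)$. Since $\Psi\subseteq\overline\Psi\subseteq\Sigma(\sigma)$, the category $\overline\Psi$ is Γ-complete as well. It has the same windows and the same cell group $G$ as $\Psi$. Theorem 2(b) gives $\Omega(G)=\Omega(\sigma)$, which proves the first assertion of (a).

The elements of $\sigma$ are partial symmetries of $\Psi$. If $\sigma$ is transitive, all windows therefore have the same size. Then every $L_x$ is empty, the windows are the cells, and $\sigma\le G$. Thus $G$ has a single factor in (2), with $m\ge2$ if some window differs from $S$. This proves necessity in (b). The converses in (a) and (b) follow from (4).

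It remains to prove uniqueness. Let $G$ and $G'$ both satisfy (6). By transitivity, any point can be sent to any point of another $G$-block by a swap of $G$, and all these swaps lie in $\sigma$. Suppose that a block $B'$ of $G'$ contains points $x\in B_1$ and $y\in B_2$ of distinct $G$-blocks.

Take a swap $s$ of $G$ with $s(x)=y$. As an element of $G'$, it preserves $B'$. The permutation equal to $s$ on $B'$ and to the identity elsewhere is elementary in $G'$, so it lies in $\sigma\le G$. It takes $x$ to $y$, and hence takes $B_1$ onto $B_2$. Its support lies in $B'$, so $B_1\cup B_2\subseteq B'$.

Now choose $z\notin B'$ and a swap of $G$ taking $x$ to $z$. This element of $\sigma\le G'$ fixes $y\in B'$ and takes $x$ out of $B'$, which is impossible. Thus every $G'$-block lies in a $G$-block. By symmetry the two partitions coincide. ∎

In particular, if $\sigma$ is primitive and different from $\mathrm{Sym}(S)$, then every window of every Γ-complete subcategory of $\Sigma(\sigma)$ equals $S$.

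The same holds for the group $\sigma=\mathrm{Sym}(q)\times\mathrm{Sym}(l)$ with $q,l\ge2$, which expresses homogeneity of both the objects and the classes. Each of its nonidentity elements moves all points of two rows or of two columns. In (6), blocks of size one would put a transposition in $\sigma$, which is impossible. With larger blocks $H$ is nontrivial, so some nonidentity element of $\sigma$ has support in one block. That block contains two rows or two columns. Permutations fixing the first of these and moving the second then show that the block is all of $S$, contrary to $m\ge2$.

Finally we consider the cost of checking the criteria. Groups are given by generators, and signatures by their lists and labels. We use two known facts: membership in a permutation group can be tested in polynomial time [7], and 4-colourability of graphs is NP-complete [8].

THEOREM 5. *Γ-completeness of a functional category in a functional or symmetric category containing it can be decided in polynomial time. Deciding whether $\Sigma(\sigma)$ is Γ-complete in $\Sigma(\tau)$, where $\tau\le\sigma$, is coNP-complete, even if $\sigma$ is a 2-group with orbits of size at most four and $\tau$ has index two.*

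PROOF. Each elementary element of $G(\Phi)$ is determined by one of the at most $|S|^2$ bijections $g_{xy}$, so these elements can be listed in polynomial time. The first assertion follows from parts (b) and (c) of Theorem 2.

The second problem is in coNP, because by the corollary an element of prime order in $\sigma\setminus\tau$ certifies a negative answer. To prove hardness, let $\Delta$ be the dihedral group of order eight acting on four points. Let $\chi\colon\Delta\to\mathbb F_2^2$ be the quotient map by its centre, with coordinates chosen so that $\chi(d)=(1,1)$ exactly when $d$ has order four.

Given a graph with vertex set $V$ and edge set $F$, let $\mathbb F_2\times\Delta^F$ act on $2+4|F|$ positions. Let $\sigma$ consist of the elements $(c,(d_e)_{e\in F})$ for which there is a function $f\colon V\to\mathbb F_2^2$ with
$$\chi(d_e)=f(v)+f(v')+(c,c)\qquad\text{for all }e=\{v,v'\}\in F.$$
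Let $\tau$ be the subgroup of index two given by $c=0$. Both groups are full inverse images of linear spaces with explicit spanning sets, so generators can be found in polynomial time.

An element with $c=1$ has prime order exactly when no $d_e$ has order four, that is, when $f(v)\ne f(v')$ on every edge. Every function $f$ occurs for some element with $c=1$. Hence $\Omega(\sigma)\le\tau$ if and only if the graph is not 4-colourable. ∎

BIBLIOGRAPHY

1. K. V. Rudakov, *On symmetric and functional restrictions for classification algorithms*, Dokl. Akad. Nauk SSSR **297** (1987), 43–46; English transl. in Soviet Math. Dokl. **36** (1988), 428–431.

2. D. N. Zorin, *Relationship between homogeneity and independence constraints for classification algorithms*, 1991; English transl. at cims.nyu.edu/gcl/papers/zorin1991chi.pdf.

3. I. Stewart, M. Golubitsky, and M. Pivato, *Symmetry groupoids and patterns of synchrony in coupled cell networks*, SIAM J. Appl. Dyn. Syst. **2** (2003), 609–646.

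4. M. Golubitsky, M. Pivato, and I. Stewart, *Interior symmetry and local bifurcation in coupled cell networks*, Dyn. Syst. **19** (2004), 389–407.

5. C. Godsil, *Distinguishing primitive permutation groups*, arXiv:0806.2078.

6. M. Lohrey and A. Rosowski, *Finding cycle types in permutation groups with few generators*, arXiv:2503.02864.

7. M. Furst, J. Hopcroft, and E. Luks, *Polynomial-time algorithms for permutation groups*, Proc. 21st IEEE Sympos. Foundations of Computer Science, 1980, 36–41.

8. M. R. Garey and D. S. Johnson, *Computers and intractability*, Freeman, San Francisco, 1979.
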